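# Solutions of $BXB^*\leqslant^- A$ and $BXB^*\leqslant^{\rm L}A$ in von Neumann algebras, and equality of the two shorted operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=A^*$ and $B$ belong to a von Neumann algebra. The greatest operators $BXB^*$ below $A$ in the minus and Löwner partial orderings, when they exist, are the two shorted operators of $A$ relative to the range of $B$. Tian proved that they coincide for matrices whenever the Löwner inequality is solvable, and predicted an extension to operator algebras. We solve both inequalities without closed range assumptions and determine exactly how far the equality extends. For a given $A$, it holds whenever both sides exist if and only if the Moore–Penrose inverse of the positive part of $A$ is locally measurable. Under this condition, the supremum of the Löwner solutions is a strong limit of minus solutions even when neither shorted operator exists. Consequently, the equality characterizes finite von Neumann algebras. In a factor, we also find all $A$ for which existence of the Löwner shorted operator forces existence and equality of both.

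**Mathematics Subject Classifications:** 47A63; 47A64; 46L10; 15A09

**Keywords:** Minus partial ordering; Löwner partial ordering; shorted operator; Moore–Penrose inverse; operator range; locally measurable operator

## 1 Introduction

In what follows, $\mathfrak A$ is a von Neumann algebra on a complex Hilbert space $H$, and $\mathfrak A_{\rm H}$ is its selfadjoint part. The range, kernel and possibly unbounded Moore–Penrose inverse of $T\in\mathfrak A$ are written $\mathscr R(T)$, $\mathscr N(T)$ and $T^\dagger$. We put $F_T=I-T^\dagger T$, and $T^{-1}(\cdot)$ denotes a preimage. For $A\in\mathfrak A_{\rm H}$, the positive and negative parts are $A_\pm$, their support projections are $e_\pm$, and $e_A(a,b)$ is the spectral projection of the open interval $(a,b)$. Projections are orthogonal, and $\sim$ and $\precsim$ denote Murray–von Neumann equivalence and subequivalence.

**Definition 1.1.** Let $A,Z\in\mathfrak A_{\rm H}$.

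(a) $Z\leqslant^-A$ means that $Z=AP$ for some idempotent $P\in\mathfrak A$. This is the minus partial ordering [3, 14]. For matrices it is rank subtractivity.

(b) $Z\leqslant^{\rm L}A$, also written $Z\leqslant A$, means that $A-Z$ is positive.

(c) $(A_+)^\dagger$ is *locally measurable* [16] if there are central projections $z_n\uparrow I$ such that each $z_ne_A(0,1/n)$ is finite. We then say that $A$ has property (LM).

Given $A\in\mathfrak A_{\rm H}$ and $B\in\mathfrak A$, we study the inequalities
$$BXB^*\leqslant^-A,\qquad BXB^*\leqslant^{\rm L}A \tag{1.1}$$
in the unknown $X\in\mathfrak A_{\rm H}$. Put $\mathfrak J=B\mathfrak A_{\rm H}B^*$ and
$$\mathcal S_1=\{Z\in\mathfrak J\mid Z\leqslant^-A\},\qquad \mathcal S_2=\{Z\in\mathfrak J\mid Z\leqslant^{\rm L}A\}. \tag{1.2}$$
We write $\mathcal S_i(A)$ when $A$ varies. The greatest elements of $(\mathcal S_1,\leqslant^-)$ and $(\mathcal S_2,\leqslant^{\rm L})$, if they exist, are the *shorted operators* $\phi^-(A|B)$ and $\phi^{\rm L}(A|B)$.

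For matrices, Tian [15] solved (1.1) and proved in his Theorem 5.1 that
$$\phi^-(A|B)=\phi^{\rm L}(A|B) \tag{1.3}$$
whenever $\mathcal S_2\ne\emptyset$. He ended by predicting that most of his conclusions extend to operator algebras in which Moore–Penrose inverses are defined.

The Löwner shorted operator of a positive operator goes back to Krein [9] and Anderson and Trapp [1]. Ando [2] treated nonclosed ranges, and selfadjoint operators with closed subspaces are treated in [10] and [6, Proposition 3.3]. The minus shorted matrix was studied by Mitra [11], and its analogue in regular rings in [4].

The closest results on (1.3) concern $\mathfrak A=\mathcal B(H)$ and closed $\mathscr R(B)$. Antezana, Corach and Stojanoff [3, Theorem 4.15] identified the Schur complement with the minus maximum under a complementability hypothesis. For $A\geqslant0$, Contino, Giribet and Maestripieri [5, Proposition 3.6 and Theorem 3.9] showed that $\phi^{\rm L}(A|B)$ is the minus maximum exactly when its range lies in $\mathscr R(A)$.

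Some hypothesis is needed even when both sides of (1.3) exist. On $\ell^2$, take $A=\operatorname{diag}(4^{-k})_{k\geqslant1}$ and let $B$ project onto the vector $b=(4^{-k})_{k\geqslant1}$. Then $\phi^-(A|B)=0$, since $b\notin\mathscr R(A)$, whereas $\phi^{\rm L}(A|B)=3bb^*$ by Theorem 4.1.

Our main result, Theorem 5.2, shows that the exact hypothesis is (LM). It allows indefinite $A$, arbitrary $B$ and any von Neumann algebra, and it includes a form of (1.3) that does not assume the existence of either side. Thus the Moore–Penrose inverse needed in Tian's prediction is that of $A_+$ alone, and it need only be locally measurable.

Section 2 collects lemmas on ranges and projections. Section 3 solves the minus inequality and decides when $\phi^-(A|B)$ exists. Section 4 treats the Löwner inequality, essentially by Ando's construction. Section 5 proves the main theorem, and Section 6 settles the existence question in factors.

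## 2 Preliminary results

We use Douglas' lemma [7] in its von Neumann algebra form [13]. If $S,T\in\mathfrak A$ and $\mathscr R(S)\subseteq\mathscr R(T)$, then $T^\dagger S\in\mathfrak A$ and $S=T(T^\dagger S)$. Moreover, $SS^*\leqslant\lambda^2TT^*$ if and only if this range inclusion holds and $\|T^\dagger S\|\leqslant\lambda$.

**Lemma 2.1.** *Let $S,B\in\mathfrak A$ and $Z\in\mathfrak A_{\rm H}$.*

(a) *There is a positive $V\in\mathfrak A$ with $\mathscr R(V)=S^{-1}(\mathscr R(B))$.*

(b) *$Z\in\mathfrak J$ if and only if $\pm Z\leqslant\lambda BB^*$ for some $\lambda\geqslant0$. In particular, $\mathfrak J$ depends only on $\mathscr R(B)$.*

**Proof.** (a) Let $(F_{ij})\in M_2(\mathfrak A)$ project onto $\{(x,y)\mid Sx=By\}$. The preimage is the range of the row $[F_{11},F_{12}]$, whose product with its adjoint is $F_{11}$. Take $V=F_{11}^{1/2}$.

(b) Necessity is clear. Conversely, $0\leqslant Z+\lambda BB^*\leqslant2\lambda BB^*$ gives $(Z+\lambda BB^*)^{1/2}=BW$, so $Z=B(WW^*-\lambda I)B^*$. $\Box$

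If $Z\leqslant^-A$ with idempotent $P$, then $Z=AP=P^*A=P^*AP$. Hence $\mathscr R(Z)\subseteq\mathscr R(A)$, $\mathscr N(A)\subseteq\mathscr N(Z)$ and $A-Z\leqslant^-A$. Part (a) of the next lemma is standard; compare [3, Section 4].

**Lemma 2.2.** *Let $A,Z,Y\in\mathfrak A_{\rm H}$.*

(a) *$Z\leqslant^-A$ if and only if $\mathscr N(Z)+\mathscr N(A-Z)=H$.*

(b) *If $Z\leqslant^-A$, then $Y\leqslant^-A-Z$ if and only if $Z\leqslant^-Z+Y\leqslant^-A$.*

**Proof.** Put $D=A-Z$.

(a) If $Z=AP$, then $\mathscr N(P)\subseteq\mathscr N(Z)$ and $\mathscr R(P)\subseteq\mathscr N(D)$. Conversely, take the idempotent $P$ with kernel $\mathscr N(Z)$ and range $\mathscr N(D)\ominus(\mathscr N(D)\cap\mathscr N(Z))$. It is bounded and commutes with the unitaries of $\mathfrak A'$. Thus $P\in\mathfrak A$, and $AP=Z$.

(b) If $Y\leqslant^-D$, then $\mathscr N(D)\subseteq\mathscr N(Y)\cap\mathscr N(D-Y)$. Since $H=\mathscr N(Z)+\mathscr N(D)$, we get $Z\leqslant^-Z+Y$ and
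$$\mathscr N(Y)=(\mathscr N(Y)\cap\mathscr N(Z))+\mathscr N(D)\subseteq\mathscr N(Z+Y)+\mathscr N(D-Y).$$
The last sum also contains $\mathscr N(D-Y)$, so it is $H$. Conversely, $Z\leqslant^-Z+Y$ gives $\mathscr N(Z+Y)\subseteq\mathscr N(Y)$. Then $Z+Y\leqslant^-A$ gives $\mathscr N(Y)+\mathscr N(D-Y)=H$. $\Box$

For projections $p,q$ and $W\in\mathfrak A$, the polar decomposition of $qWp$ shows that
$$qW\text{ is injective on }pH\ \Longrightarrow\ p\precsim q. \tag{2.1}$$

**Lemma 2.3.** *Let $\varepsilon>0$. The following hold in $\mathfrak A$.*

(a) *If $D\leqslant^-A$, then $e_D(0,\varepsilon)\precsim e_A(0,\varepsilon)$. Hence (LM) passes from $A$ to $D$.*

(b) *If $0\leqslant S\leqslant T$ and $\mathscr N(S)=\mathscr N(T)$, then $e_T(0,\varepsilon)\precsim e_S(0,\varepsilon)$.*

**Proof.** (a) Write $D=AQ=Q^*AQ$. If $0\ne x\in e_D(0,\varepsilon)H$ and $e_A(0,\varepsilon)Qx=0$, then
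$$\|Dx\|^2<\varepsilon\langle Dx,x\rangle=\varepsilon\langle AQx,Qx\rangle\leqslant\|AQx\|^2=\|Dx\|^2,$$
which is impossible. Apply (2.1).

(b) If $0\neq x\in e_T(0,\varepsilon)H$ and $e_S(0,\varepsilon)x=0$, then $x\perp\mathscr N(S)$, so $\varepsilon\|x\|^2\leqslant\langle Sx,x\rangle\leqslant\langle Tx,x\rangle<\varepsilon\|x\|^2$. Apply (2.1) again. $\Box$

We need the following facts from [8, Chapters 6 and 8].

- A finite algebra has a faithful normal center-valued trace.
- A finite orthogonal sum of finite projections is finite.
- A properly infinite projection contains an infinite orthogonal sequence of subprojections equivalent to itself.
- If $f$ is properly infinite and $p$ is countably decomposable and lies under the central support of $f$, then $p\precsim f$.

The next two lemmas are close to Mori's order-theoretic characterization of locally measurable invertibility [12, Section 2]. We prove the forms needed here, writing $e_n=e_A(0,1/n)$.

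**Lemma 2.4.** *If $A$ has (LM) and $W=e_+W\in\mathfrak A$, then $W^{-1}(\mathscr R(A_+^{1/2}))$ is dense in $H$.*

**Proof.** The preimage contains the increasing union $\bigcup_n\mathscr N(e_nW)$. Let $f$ project onto the orthogonal complement of this union. By (2.1), $f\precsim e_n$ for every $n$.

Fix $k$ and choose $f'\leqslant z_ke_k$ equivalent to $z_kf$. In the finite algebra $z_ke_k\mathfrak Ae_k$, we have $f'\precsim z_ke_n$ for $n\geqslant k$, and $z_ke_n\downarrow0$. The center-valued trace gives $f'=0$. Thus $z_kf=0$ for all $k$, and $f=0$. $\Box$

**Lemma 2.5.** *If $A$ does not have (LM), there is a nonzero projection $q\in\mathfrak A$ such that*
$$qH\subseteq\mathscr R(A_+^{1/2}),\qquad qH\cap\mathscr R(A)=\{0\}.$$

**Proof.** Let $z_n$ be the largest central projection for which $z_ne_n$ is finite. These projections increase, and $z=I-\sup z_n\ne0$. Each $ze_n$ is properly infinite with central support $z$. We first find a projection $p\ne0$ and mutually orthogonal projections $p_k\leqslant e_{4^k}$ with $p_k\sim p$.

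Suppose that $z\mathfrak A$ contains a nonzero finite projection. Choose such a projection $p$ that is countably decomposable. Given $p_1,\dots,p_{k-1}$ with sum $s$, put $f=ze_{4^k}\wedge(I-s)$. By (2.1), $ze_{4^k}-f\precsim s$, which is finite. So $f$ is properly infinite with central support $z$, and we can choose $p_k\leqslant f$.

Otherwise $z\mathfrak A$ is of type III. Choose a nonzero countably decomposable $p\leqslant z$. Under each $z(e_n-e_{n+1})$ choose orthogonal projections $g_{n,k}$, $k\geqslant1$, equivalent to it. The projections $f_k=\sum_{n\geqslant4^k}g_{n,k}\leqslant e_{4^k}$ are mutually orthogonal and properly infinite, with central support $z$. Choose $p_k\leqslant f_k$.

Now let $v_k^*v_k=p$, $v_kv_k^*=p_k$ and $W=\sum_k2^{-k}v_k$. If $Wx=A_+^{1/2}y$, then
$$2^{-k}\|px\|=\|p_kWx\|\leqslant\|e_{4^k}A_+^{1/2}y\|\leqslant2^{-k}\|e_{4^k}y\|.$$
Since $e_{4^k}y\to0$, we get $px=0$. Thus $\mathscr R(W)\cap\mathscr R(A_+^{1/2})=\{0\}$.

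As $W=e_+W\ne0$, the operator $C=A_+^{1/2}W$ is nonzero and $\mathscr R(C)\cap\mathscr R(A)=\{0\}$. For small $\delta>0$, the projection $q=e_{CC^*}(\delta,\infty)$ is nonzero and $qH\subseteq\mathscr R(C)$. $\Box$

## 3 General solution of $BXB^*\leqslant^-A$

Put $\mathcal M=A^{-1}(\mathscr R(B))$. Fix $V\in\mathfrak A$ with $\mathscr R(V)=\mathcal M$, and let $G=V^*AV$. The subspace $\mathcal M$ does not change when an element of $\mathfrak J$ is added to $A$. Lemma 2.2(b) gives
$$\{Z'\in\mathcal S_1(A)\mid Z\leqslant^-Z'\}=Z+\mathcal S_1(A-Z)\qquad(Z\in\mathcal S_1(A)). \tag{3.1}$$
For $\varepsilon>0$, let $g_\varepsilon(t)=1/t$ if $|t|>\varepsilon$, and $g_\varepsilon(t)=0$ otherwise.

**Lemma 3.1.** *Let $W\in\mathfrak A$ satisfy $\mathscr R(W)\subseteq\mathcal M$, and put $G_W=W^*AW$.*

(a) *If $\mathscr R(W^*A)\subseteq\mathscr R(G_W)$, then $Z=AWG_W^\dagger W^*A$ is selfadjoint, $Z\leqslant^-A$ and $ZW=AW$.*

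(b) *For every $\varepsilon>0$, the operator $Z_{W,\varepsilon}=AWg_\varepsilon(G_W)W^*A$ belongs to $\mathcal S_1$. Its range contains $\mathscr R(AWE)$, where $E=e_{|G_W|}(\varepsilon,\infty)$.*

**Proof.** (a) Put $S=G_W^\dagger W^*A\in\mathfrak A$. Then $AW=S^*G_W$, and $SW=G_W^\dagger G_W$, so $SWS=S$. Therefore $WS$ is idempotent and $Z=AWS=S^*G_WS$. Also $ZW=S^*G_WG_W^\dagger G_W=AW$.

(b) Apply (a) to $WE$. Since $AW=BU$ for some $U\in\mathfrak A$, the resulting operator lies in $\mathfrak J$. $\Box$

Part (a) below is the operator form of the parametrization in [15, Theorem 3.2].

**Theorem 3.2.** *Let $A\in\mathfrak A_{\rm H}$ and $B\in\mathfrak A$, and let $z$ be the central support of $G$.*

(a) *The elements of $\mathcal S_1$ are exactly the operators*
$$Z=AVU(U^*GU)^\dagger U^*V^*A,\qquad U\in\mathfrak A,\quad \mathscr R(U^*V^*A)\subseteq\mathscr R(U^*GU), \tag{3.2}$$
*that satisfy $\pm Z\leqslant\lambda BB^*$ for some $\lambda$. This last condition is automatic if $A$ or $B$ has closed range. The corresponding solutions are $X=B^\dagger(B^\dagger Z)^*+F_BY+Y^*F_B$, with $Y\in\mathfrak A$ arbitrary.*

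(b) *$\mathcal S_1=\{0\}$ if and only if $\langle Am,m'\rangle=0$ for all $m,m'\in\mathcal M$.*

(c) *$\phi^-(A|B)$ exists if and only if $\mathscr R(zV^*A)\subseteq\mathscr R(G)$ and $AVG^\dagger zV^*A\in\mathfrak J$. In this case,*
$$\phi^-(A|B)=AVG^\dagger zV^*A. \tag{3.3}$$

**Proof.** (a) Sufficiency follows from Lemmas 3.1(a) and 2.1(b). If $Z=AP\in\mathcal S_1$ with $P$ idempotent, then $\mathscr R(P)\subseteq\mathcal M$, so $P=VU$. Thus $U^*GU=U^*V^*A=Z$, which gives (3.2).

Every $Z$ in (3.2) has the form $BC$ with $C\in\mathfrak A$. If $B$ has closed range, then $Z=BB^\dagger Z(B^\dagger)^*B^*$. If $A$ has closed range, then $Z=ZA^\dagger Z=BCA^\dagger C^*B^*$. Finally, $BXB^*=Z$ says exactly that $(I-F_B)X(I-F_B)=B^\dagger(B^\dagger Z)^*$, which gives the formula for $X$.

(b) The condition means that $G=0$. Every element of $\mathcal S_1$ has the form $U^*GU$, so this is sufficient. If $G\neq0$, then $V^*Z_{V,\varepsilon}V=Gg_\varepsilon(G)G\ne0$ for small $\varepsilon$.

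(c) Suppose that the two conditions hold, and let $Z$ be the right-hand side of (3.3). Lemma 3.1(a), with $W=Vz$, gives $Z\in\mathcal S_1$ and $ZVz=AVz$. Let $Z'=AP\in\mathcal S_1$, where $P=VU$ is idempotent. Then $Z'=U^*GU=zZ'$, so $Z'=AVzU=Z(zP)$. Hence $Z'\leqslant^-Z$.

Conversely, let $Z=AP$ be greatest, with $P=VU_0$ idempotent. Put $D=A-Z=(I-P^*)A$. For $U\in\mathfrak A$ and $W=VU$, Lemma 3.1(b) gives
$$\mathscr R(AWE)\subseteq\mathscr R(Z_{W,\varepsilon})\subseteq\mathscr R(Z)\subseteq\mathscr N(I-P^*).$$
So $DWE=0$. Letting $\varepsilon\to0$, we obtain $DVUU^*GU=0$ for every $U\in\mathfrak A$.

Replace $U$ by $U+\lambda I$. In the resulting polynomial in $\lambda$ and $\bar\lambda$, the coefficient of $\lambda^2\bar\lambda^0$ is $DVU^*G$. Therefore $DV\mathfrak AG=0$, that is, $DVz=0$. It follows that $zV^*A=zV^*Z=GU_0$. This proves the range inclusion, and the right-hand side of (3.3) equals $U_0^*GG^\dagger GU_0=Z$. $\Box$

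## 4 General solution of $BXB^*\leqslant^{\rm L}A$

The operator $\Phi$ below is a translate of Ando's absolutely continuous part [2]. We include the short proof because we need it for indefinite $A$ and inside $\mathfrak A$.

**Theorem 4.1.** *The set $\mathcal S_2$ is nonempty if and only if $A+\kappa BB^*\geqslant0$ for some $\kappa>0$. In this case, fix $Z_0\in\mathcal S_2$, and put*
$$T=A-Z_0,\qquad \mathcal L=(T^{1/2})^{-1}(\mathscr R(B)),\qquad \Phi=Z_0+T^{1/2}\Pi T^{1/2}, \tag{4.1}$$
*where $\Pi$ projects onto $\overline{\mathcal L}$. Then the following hold.*

(a) *The general solution of $BXB^*\leqslant^{\rm L}A$ is $X=UU^*-tI$, where $t>\kappa$ and $U\in\mathfrak A$ satisfy $\|((A+tBB^*)^{1/2})^\dagger BU\|\leqslant1$.*

(b) *$\Phi=\Phi(A)$ is the supremum of $\mathcal S_2$ in $\mathfrak A_{\rm H}$. In particular, it does not depend on $Z_0$, and $\Phi(A+Z)=\Phi(A)+Z$ for $Z\in\mathfrak J$.*

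(c) *$\phi^{\rm L}(A|B)$ exists if and only if $\mathcal L$ is closed, and then it equals $\Phi$. This is always the case if $\mathscr R(B)$ is closed.*

(d) *$\Phi\leqslant A$, and $\Phi m=Am$ for all $m\in\mathcal M$.*

**Proof.** The solvability criterion follows from $BXB^*\geqslant-\|X\|BB^*$.

(a) Every $X\in\mathfrak A_{\rm H}$ has the form $UU^*-tI$ with $t>\kappa$. The inequality then reads $(BU)(BU)^*\leqslant A+tBB^*$. Since $A+tBB^*\geqslant(t-\kappa)BB^*$, Douglas' lemma gives the assertion.

(b) Let $Z\in\mathcal S_2$, so that $Z-Z_0=BXB^*\leqslant T$ for some $X\in\mathfrak A_{\rm H}$. The inequality $\langle Xv,v\rangle\leqslant\|u\|^2$ holds for $(u,v)$ in
$$\Gamma=\{(T^{1/2}x,B^*x)\mid x\in H\},$$
and hence in $\overline\Gamma$. Since $\Gamma^\perp\subseteq\mathcal L\oplus H$, we have $\mathcal L^\perp\oplus\{0\}\subseteq\overline\Gamma$. Thus $(\Pi T^{1/2}x,B^*x)\in\overline\Gamma$ for all $x$, which gives $Z\leqslant\Phi$.

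Write $\mathcal L=\mathscr R(V_1)$ with $V_1\geqslant0$ in $\mathfrak A$, and put $\Pi_n=e_{V_1}(1/n,\infty)$. Then $\Pi_nH\subseteq\mathcal L$ and $\Pi_n\uparrow\Pi$. By Douglas' lemma, the operators $Z_0+T^{1/2}\Pi_nT^{1/2}$ lie in $\mathcal S_2$, and they increase strongly to $\Phi$.

(d) We have $A-\Phi=T^{1/2}(I-\Pi)T^{1/2}$, and $T^{1/2}\mathcal M\subseteq\mathcal L$.

(c) By (b) and (d), a greatest element exists exactly when $\Phi\in\mathfrak J$. By Lemma 2.1(b) and Douglas' lemma, this means that $\mathscr R(T^{1/2}\Pi)\subseteq\mathscr R(B)$, or $\overline{\mathcal L}\subseteq\mathcal L$. $\Box$

## 5 Equality of the shorted operators in the minus and Löwner partial orderings

We begin with a fixed pair $(A,B)$. The next lemma extends the criterion of [5] to indefinite $A$ and nonclosed $\mathscr R(B)$.

**Lemma 5.1.** *Suppose that $\mathcal S_2\neq\emptyset$. Then $Z\leqslant^-\Phi$ for every $Z\in\mathcal S_1$. Both shorted operators exist and are equal if and only if $\mathcal L$ is closed and $\mathscr R(\Phi)\subseteq\mathscr R(A)$.*

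**Proof.** If $Z=AP\in\mathcal S_1$, then $\mathscr R(P)\subseteq\mathcal M$, so $Z=\Phi P$ by Theorem 4.1(d).

The two conditions are clearly necessary. If they hold, then $\Phi\in\mathfrak J$. Given $x$, write $\Phi x=Ay$. Then $y\in\mathcal M$, so $\Phi y=Ay$, and
$$x=(x-y)+y\in\mathscr N(\Phi)+\mathscr N(A-\Phi).$$
Thus $\Phi\in\mathcal S_1$, and it is greatest by the first assertion. $\Box$

**Theorem 5.2.** *For $A\in\mathfrak A_{\rm H}$, the following are equivalent.*

(a) *$(A_+)^\dagger$ is locally measurable.*

(b) *For every $B\in\mathfrak A$ with $\mathcal S_2\ne\emptyset$ and every $Z\in\mathcal S_1$, the supremum $\Phi$ of $\mathcal S_2$ lies in the strong operator closure of $\{Z'\in\mathcal S_1\mid Z\leqslant^-Z'\}$.*

(c) *For every $B\in\mathfrak A$ with $\mathcal S_2\neq\emptyset$, each maximal element of $\mathcal S_1$ is the greatest element of both $\mathcal S_1$ and $\mathcal S_2$.*

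(d) *$\phi^-(A|B)=\phi^{\rm L}(A|B)$ for every $B\in\mathfrak A$ for which both exist.*

(e) *$\phi^-(A|B)=\phi^{\rm L}(A|B)$ for every projection $B\in\mathfrak A$ for which both exist.*

**Proof.** (a)$\Rightarrow$(b). If $Z\in\mathcal S_1$, then $A-Z$ has (LM) by Lemma 2.3(a), and $\Phi(A-Z)=\Phi(A)-Z$. By (3.1), it therefore suffices to prove that $\Phi(A)$ lies in the strong closure of $\mathcal S_1(A)$. After scaling $B$, we may assume that $A+BB^*\geqslant0$.

We first pass to a positive operator $A'$ by a Krein–von Neumann type extension [9]. We then approximate $\Phi(A')$ and transfer the approximation back to $A$.

*Step 1. A nonpositive subspace of $\mathcal M$.* Since $A_-\leqslant A_++BB^*$, Douglas' lemma in $M_2(\mathfrak A)$ gives $K,K'\in\mathfrak A$ with
$$A_-^{1/2}=A_+^{1/2}K+BK',\qquad K^*K+K'^*K'\leqslant I.$$
Replacing $K$ by $e_+Ke_-$ and $K'$ by $K'e_-$, we may assume that $K=e_+Ke_-$. Put
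$$N=A_+^{1/2}-KA_-^{1/2}.$$
For $m\in\mathscr N(N)$ and $u=A_-^{1/2}m$, we have $A_+^{1/2}m=Ku$. Therefore
$$Am=-BK'u,\qquad \langle Am,m\rangle=\|Ku\|^2-\|u\|^2\leqslant-\|K'u\|^2.$$
Thus $\mathscr N(N)\subseteq\mathcal M$, the form of $A$ is nonpositive on $\mathscr N(N)$, and
$$|\langle Am,h\rangle|^2\leqslant-\langle Am,m\rangle\,\|B^*h\|^2\qquad(m\in\mathscr N(N),\ h\in H). \tag{5.1}$$

Let $w$ project onto $\mathscr N(N)$, and put
$$G_0=-wAw\geqslant0,\qquad E_n=e_{G_0}(1/n,\infty),\qquad Y_n=Aw\,g_{1/n}(G_0)\,wA.$$
By Lemma 3.1(b), $-Y_n\in\mathcal S_1(A)$. Completing the square gives
$$\langle Y_nh,h\rangle=\sup_{m\in E_nH}\{2\operatorname{Re}\langle Am,h\rangle+\langle Am,m\rangle\}.$$
By (5.1), the positive operators $Y_n$ increase strongly to some $Y\leqslant BB^*$. In particular, $Y\in\mathfrak J$.

Also by (5.1), $A$ vanishes on $wH\cap\mathscr N(G_0)$. This subspace and the subspaces $E_nH$ together span a dense subspace of $wH$. Hence $A'=A+Y$ satisfies
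$$\langle A'h,h\rangle=\sup_{m\in\mathscr N(N)}\langle A(h+m),h+m\rangle. \tag{5.2}$$

*Step 2. The operator $A'$ is positive and has (LM).* By Lemma 2.4, for a dense set of vectors $y$ there is an $x$ with $KA_-^{1/2}y=A_+^{1/2}x$. For such $y$, the vector $m=e_+x+e_-y$ lies in $\mathscr N(N)$, and $A_-^{1/2}m=A_-^{1/2}y$.

So, given $h$, we can choose $m_j\in\mathscr N(N)$ with $A_-^{1/2}(h+m_j)\to0$. Then
$$A_+^{1/2}(h+m_j)=Nh+KA_-^{1/2}(h+m_j)\to Nh,$$
and (5.2) gives $A'\geqslant N^*N$. For $h\in\mathscr N(N)$, the supremum in (5.2) is zero. Thus $\mathscr N(A')=\mathscr N(N)$.

On the other hand, $NN^*=A_++KA_-K^*$ dominates $A_+$ and has the same kernel, because $K=e_+K$. Lemma 2.3(b) and the polar decomposition of $N$ now yield
$$e_{A'}(0,\varepsilon)\precsim e_{N^*N}(0,\varepsilon)\sim e_{NN^*}(0,\varepsilon)\precsim e_A(0,\varepsilon)\qquad(\varepsilon>0).$$
Therefore $A'$ has (LM).

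*Step 3. Approximation of $\Phi(A')$.* Apply (4.1) to $A'$ with $Z_0=0$. Write $\mathcal L=\mathscr R(V_1)$ with $V_1\in\mathfrak A$, and let $s$ be the support projection of $A'$. Since $\mathscr N(A')\subseteq\mathcal L$, we have $s\mathcal L\subseteq\mathcal L$ and $s\Pi=\Pi s$.

Lemma 2.4, applied to $A'$ and $sV_1$, shows that
$$\mathcal L\cap\mathscr R(A'^{1/2})=A'^{1/2}\mathcal M$$
is dense in $s\Pi H$. Thus $C=A'^{1/2}V$ has range projection $s\Pi$. Put $G'=C^*C=V^*A'V$. Then $Cg_\varepsilon(G')C^*=e_{CC^*}(\varepsilon,\infty)\uparrow s\Pi$, so
$$A'Vg_\varepsilon(G')V^*A'\longrightarrow\Phi(A')\quad\text{strongly as }\varepsilon\to0. \tag{5.3}$$

*Step 4. Return to $A$.* Fix $\varepsilon>0$, and put $W=Vg_\varepsilon(G')^{1/2}$. Then $p=W^*A'W$ is a projection and $Wp=W$. The operators $A_n=A+Y_n$ and $G_n=W^*A_nW$ are uniformly bounded and converge strongly to $A'$ and $p$.

For real $t$, we have $|g_{1/2}(t)-t|\leqslant6|t^2-t|$. Since $G_n^2-G_n\to0$ strongly, it follows that $g_{1/2}(G_n)\to p$ strongly. By Lemma 3.1(b) for $A_n$, and by (3.1) with $Z=-Y_n$,
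$$-Y_n+A_nWg_{1/2}(G_n)W^*A_n\in\mathcal S_1(A).$$
As $n\to\infty$, these operators converge strongly to $-Y+A'Vg_\varepsilon(G')V^*A'$. By (5.3), the strong closure of $\mathcal S_1(A)$ contains $-Y+\Phi(A')=\Phi(A)$.

(b)$\Rightarrow$(c). If $Z$ is maximal, the set in (b) is $\{Z\}$. Hence $\Phi=Z\in\mathfrak J$. By Theorem 4.1 and Lemma 5.1, $Z$ is greatest in both sets.

The implications (c)$\Rightarrow$(d)$\Rightarrow$(e) are immediate.

(e)$\Rightarrow$(a). Suppose that (LM) fails. Take $q\leqslant e_+$ from Lemma 2.5, and let $B$ be the projection $e_-+q$. Then $-A_-=Ae_-$ belongs to both $\mathcal S_1$ and $\mathcal S_2$.

If $Z=AP\in\mathcal S_1$, then $\mathscr R(e_+Z)\subseteq\mathscr R(A)\cap qH=\{0\}$. Thus $A_+P=0$ and $Z=-A_-P$. This proves that $\phi^-(A|B)=-A_-$.

On the other hand, Theorem 4.1 with $Z_0=-A_-$ gives
$$\phi^{\rm L}(A|B)=-A_-+A_+^{1/2}\Pi A_+^{1/2}.$$
Here $\mathscr R(A_+^{1/2}\Pi)=\mathscr R(A_+^{1/2})\cap\mathscr R(B)=qH\ne\{0\}$. So both shorted operators exist and they differ. $\Box$

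For matrices, (LM) always holds, and an element of $\mathcal S_1$ of largest rank is maximal. Hence (c) contains [15, Theorem 5.1].

**Corollary 5.3.** (a) *A von Neumann algebra is finite if and only if (1.3) holds for all $A=A^*$ and $B$ in it for which both sides exist.*

(b) *If $\mathfrak A=\mathcal B(H)$, or $\mathfrak A$ is a factor of type III, the conditions of Theorem 5.2 hold if and only if $A_+$ has closed range.*

**Proof.** (a) In a finite algebra every $A$ has (LM). An algebra that is not finite contains an infinite orthogonal sequence of equivalent nonzero projections $p_k$. Put $A=\sum_k4^{-k}p_k$. If $z$ is central and $ze_A(0,1/n)$ is finite, then $zp_1=0$. So $A$ does not have (LM).

(b) In a factor, (LM) says that some $e_A(0,1/n)$ is finite. In the stated factors, a sequence of finite projections decreasing to zero is eventually zero. Thus (LM) means that $e_A(0,\varepsilon)=0$ for some $\varepsilon>0$. $\Box$

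## 6 Existence of both shorted operators in a factor

By Theorem 5.2, under (LM) and solvability of the Löwner inequality, the existence of $\phi^-(A|B)$ forces that of $\phi^{\rm L}(A|B)$. The reverse implication requires more. Part (a) below determines when Tian's theorem holds with its original hypothesis, including the existence of both sides.

**Theorem 6.1.** *Let $\mathfrak A$ be a factor and $A\in\mathfrak A_{\rm H}$.*

(a) *Both shorted operators exist and are equal for every closed range $B\in\mathfrak A$ with $\mathcal S_2\ne\emptyset$ if and only if $\mathscr R(A)$ is closed or $\dim e_+\mathfrak Ae_+<\infty$. Otherwise, there is a projection $B$ for which $\phi^{\rm L}(A|B)$ exists and $\mathcal S_1$ has no maximal element.*

(b) *Both shorted operators exist and are equal for every $B\in\mathfrak A$ for which $\phi^{\rm L}(A|B)$ exists if and only if $\mathscr R(A)$ is closed or $A\leqslant0$.*

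**Proof.** *Sufficiency.* In both parts $\mathcal L$ is closed, and $\mathscr R(A-\Phi)\subseteq\mathcal M^\perp$ by Theorem 4.1(d). By Lemma 5.1, it is enough to know that $\mathcal M^\perp\subseteq\mathscr R(A)$. This holds when $\mathscr R(A)$ is closed, since $\mathscr N(A)\subseteq\mathcal M$.

Suppose next that $\dim e_+\mathfrak Ae_+<\infty$ and $\mathscr R(B)$ is closed. Put $p=I-BB^\dagger$. Then $pAp\geqslant0$ and $\mathcal M^\perp=\overline{\mathscr R(Ap)}$. If $e_+px=0$, then
$$0\leqslant\langle Apx,px\rangle=-\|A_-^{1/2}px\|^2,$$
so $Apx=0$. By (2.1), the support of $|Ap|$ is subequivalent to $e_+$. Thus $|Ap|$ has finite spectrum and $\mathscr R(Ap)$ is closed, as required.

Finally, if $A\leqslant0$ and $\mathcal S_2\ne\emptyset$, then $A\in\mathfrak J$ by Lemma 2.1(b). Both shorted operators then equal $A$.

*Necessity in (a).* Suppose that $\mathscr R(A)$ is not closed and $\dim e_+\mathfrak Ae_+=\infty$. For invertible $S\in\mathfrak A$, the map $Z\mapsto SZS^*$ preserves both orderings. It carries the sets (1.2) for $(A,B)$ onto those for $(SAS^*,SB)$. Also, a closed range $B$ can be replaced by its range projection.

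Using a suitable invertible function of $A$ as $S$, we may therefore round each nonzero spectral value $t$ to $\operatorname{sgn}(t)2^{\lfloor\log_2|t|\rfloor}$. Now $A$ is diagonal, and its nonzero eigenvalues accumulate at zero and nowhere else.

There are mutually orthogonal nonzero projections $p_n,q_n\in\mathfrak A$ with
$$Ap_n=\lambda_np_n,\qquad Aq_n=\mu_nq_n,\qquad 0<|\mu_n|\leqslant\lambda_n,\qquad \mu_n/\lambda_n\to0.$$
If there are infinitely many positive eigenvalues, choose a rapidly decreasing sequence of them. Otherwise, some positive eigenprojection has an infinite-dimensional corner, from which we choose the $p_n$, and the negative eigenvalues accumulate at zero.

Since $\mathfrak A$ is a factor, we can shrink these projections so that $p_n\sim q_n$. Each pair then determines a copy of $M_2(\mathbb C)$ in which $A$ acts as $\operatorname{diag}(\lambda_n,\mu_n)$. In this copy, put
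$$s_n=\begin{bmatrix}2\sqrt{|\mu_n|/\lambda_n}\\1\end{bmatrix},\qquad a_n=As_n,\qquad\alpha_n=s_n^*a_n.$$
Then
$$3|\mu_n|\leqslant\alpha_n\leqslant5|\mu_n|,\qquad4\lambda_n|\mu_n|\leqslant\|a_n\|^2\leqslant5\lambda_n|\mu_n|.$$
Define the following elements of $\mathfrak A$, taking $p$ and $D$ to be zero outside these blocks:
$$p=\bigoplus_n\|s_n\|^{-2}s_ns_n^*,\qquad D=\bigoplus_n\alpha_n^{-1}a_na_n^*,\qquad B=I-p.$$
The operator $D$ is bounded and positive, and $Dp=Ap$. So $A-D\in\mathcal S_2$, and $\phi^{\rm L}(A|B)$ exists. Moreover, $\mathcal M=\mathscr N(pA)=\mathscr N(D)$. Since $\alpha_n\neq0$, the subspace $\mathcal M+pH$ contains every block and their common orthogonal complement. Hence it is dense.

Suppose that $Z\in\mathcal S_1$ is maximal, and put $D_1=A-Z$. By (3.1) and Theorem 3.2(b), $D_1\mathcal M\perp\mathcal M$. Also $D_1\mathcal M\subseteq\mathscr R(B)\perp pH$. Therefore $D_1\mathcal M=0$. Since $D_1p=Ap=Dp$, we obtain $D_1=D$.

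It follows that $D=Q^*A$ for a bounded idempotent $Q$. But a unit vector $x\in q_nH$ satisfies
$$\frac{\|Dx\|}{\|Ax\|}=\frac{\|a_n\|}{\alpha_n}\geqslant\frac25\sqrt{\frac{\lambda_n}{|\mu_n|}}\longrightarrow\infty,$$
a contradiction.

*Necessity in (b).* By (a), the remaining case is that $\mathscr R(A)$ is not closed and $0<\dim e_+\mathfrak Ae_+<\infty$. Then $\mathfrak A$ is of type I. The assertion is invariant under $*$-isomorphisms, so we may take $\mathfrak A=\mathcal B(H)$.

Put $R=|A|^{1/2}$ and $J=e_+-e_-$. Since $A_-$ has nonclosed range, we can choose $u\in e_+H$ and $v\in e_-H\setminus\mathscr R(R)$ with $\|u\|^2=4$ and $\|v\|^2=3$. Let
$$w=u+v,\qquad C=J-ww^*,\qquad B=RC,\qquad d=Rw.$$
As $\langle Jw,w\rangle=1$, we have $CJC=C$ and $CJw=0$. Hence
$$Z_0=BJB^*=A-dd^*\in\mathcal S_2.$$

We have $w\notin\mathscr R(C)$, because $\mathscr R(C)\perp Jw$, and $w\notin\mathscr R(R)$ by the choice of $v$. Since $R$ is injective on $(e_++e_-)H$, it follows that $d\notin\mathscr R(B)$ and $d\notin\mathscr R(A)$. The first relation gives $\mathcal L=\{d\}^\perp$ in (4.1), so $\phi^{\rm L}(A|B)=Z_0$. The second gives $\mathscr R(Z_0)\not\subseteq\mathscr R(A)$, so $Z_0\notin\mathcal S_1$. $\Box$

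Unlike Theorem 5.2, Theorem 6.1 depends on the factor hypothesis. In an abelian algebra, for every $A=A^*$ and every projection $B$ with $\mathcal S_2\ne\emptyset$, both shorted operators equal $AB$.
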